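# Tempering Objective Perturbation for Pure Differential Privacy without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Objective perturbation can be read as gradient descent that adds the same noise vector at every step, and DP-SGD as gradient descent that adds a fresh one. This paper asks what happens when we add both. The resulting mechanism, a Gibbs sample from a linearly perturbed objective, satisfies *pure* differential privacy for *non-smooth* convex losses on $\mathbb R^d$, although neither source of noise achieves this alone. It runs in polynomial time and is minimax optimal for generalized linear models with $\ell_1$-bounded gradients. For general convex losses with sparse gradients, it improves the best known high-dimensional rate from $(n\epsilon)^{-1/3}$ to the optimal $(n\epsilon)^{-1/2}$.

## 1 Introduction

In an appendix to their study of objective perturbation, Redberg, Koskela and Wang (2023) arrange private learners along a spectrum. At one end sits DP-SGD, whose noise is independent from step to step. At the other sits objective perturbation, whose random linear term shifts every gradient by the same vector.

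Each end has a weakness. Identical noise cannot hide a kink. A hinge or absolute loss pins the minimizer to a hyperplane with positive probability, and that hyperplane gives the record away. Independent Gaussian noise has no trouble with kinks, but its light tails rule out pure differential privacy.

Why not add both? For a regularized empirical loss $J$, draw $b$ once and run
$$\theta_{t+1}=\theta_t-\eta\big(\nabla J(\theta_t)+b+\xi_t\big),\qquad \xi_t\sim\mathcal N\big(0,\tfrac{2}{k\eta}I_d\big)\text{ independent}.$$
This discretizes a Langevin diffusion with stationary density proportional to $\exp(-k[J(\theta)+b^T\theta])$. We call one draw from that density *tempered objective perturbation*. Temperature $1/k=0$ gives objective perturbation, and $b=0$ gives the regularized exponential mechanism.

One might expect the mixture to inherit both weaknesses. We show that each noise repairs the other, and that the mixture can be polynomially more accurate than any single run of the exponential mechanism on the empirical loss.

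### 1.1 Our Contributions

- **We prove that tempered objective perturbation satisfies pure DP for Lipschitz convex losses** (Theorem 3.1). We need no smoothness, bounded domain or generalized linear model (GLM) structure. The usual Jacobian term is replaced by the Gaussian width of one record's gradients, and this replacement is sharp to first order.

- **We extend the privacy bounds of objective perturbation to every temperature** (Theorem 3.2). For GLMs, the privacy profile and Rényi bounds of Redberg et al. continue to hold, and at positive temperature they cover non-smooth losses too.

- **We obtain new pure-DP rates for sparse gradients, in polynomial time** (Theorems 4.1 and 4.2). Ghazi et al. (2024) asked whether convex learning with sparse gradients can match sparse mean estimation under pure DP. We match their mean estimation rate in the high-dimensional regime. In the low-dimensional regime we match it for GLMs, and up to $\sqrt{\log d}$ for general losses.

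- **We show that both ends of the spectrum fall short** (Theorem 5.2). This holds even if the exponential mechanism may choose any prior and any temperature.

The table compares excess empirical risks under $\epsilon$-DP. Gradients are $s$-sparse with norm at most one, and the comparator has norm at most one.

| Method | Excess risk | Non-smooth losses | Polynomial time |
|---|---|---|---|
| Bassily et al. (2014) | $d/(n\epsilon)$ | yes | yes |
| Ghazi et al. (2024), output perturbation | $(s\log d/(n\epsilon))^{1/3}$ | no | yes |
| Ghazi et al. (2024), sparse net | $(s\log d/(n\epsilon))^{1/3}$ | yes | no |
| This paper | $\sqrt{s\log d}\,\min\{(n\epsilon)^{-1/2},\sqrt d/(n\epsilon)\}$ | yes | yes |
| This paper, unconstrained GLMs | $\sqrt{s}\,\min\{(n\epsilon)^{-1/2},\sqrt d/(n\epsilon)\}$ | yes | yes |

### 1.2 A Short History of the Two Noises

Objective perturbation began with Chaudhuri et al. (2011) and acquired Gaussian noise in Kifer et al. (2012). Iyengar et al. (2019) allowed approximate minimizers. Redberg et al. (2023) supplied modern privacy accounting, which Dwork et al. (2024) extended to weak regularization. Recent variants release a finite gradient descent iterate (Watkins and Arora, 2026) or perturb by a random quadratic (Cortild and Cartis, 2026). All of these assume a smooth loss. Smoothing the loss by hand worsens the dependence on $n$ (Bassily et al., 2014).

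The other lineage starts from the exponential mechanism (McSherry and Talwar, 2007). On bounded domains it gives pure DP at rate $d/(n\epsilon)$ (Bassily et al., 2014). With a quadratic regularizer it gives Gaussian DP (Gopi et al., 2022), and Ganesh et al. (2023) study it through Langevin diffusion. The K-norm gradient mechanism of Reimherr and Awan (2019) is a different hybrid, which samples according to the norm of the gradient.

Our proofs borrow from probability. Random linear tilts of log-concave measures drive stochastic localization (Eldan, 2013). Gopi et al. (2023) use them inside a private sampler, where they leave the target distribution unchanged. Our main proof uses the observation of Fathi (2019) that the Hessian of a potential yields a Stein kernel for its gradient, together with Gaussian interpolation as in Nourdin et al. (2014). Dimension-free risk bounds for private GLMs go back to Jain and Thakurta (2014).

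## 2 Preliminaries

### 2.1 Differential Privacy

Two datasets are neighbors if one is obtained from the other by adding a record. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(Z)\in A]\le e^\epsilon\Pr[\mathcal M(Z')\in A]+\delta$ for all neighbors $Z,Z'$ and events $A$. Pure DP, or $\epsilon$-DP, is the case $\delta=0$.

Let $\Lambda=\log(dP/dQ)$ be the privacy loss between neighboring output laws. The smallest valid $\delta$ is the supremum of $\mathbb E_P[1-e^{\epsilon-\Lambda}]_+$ over ordered pairs of neighbors. The Rényi DP (RDP) parameter of order $\alpha>1$ is the supremum of $\frac1{\alpha-1}\log\mathbb E_Pe^{(\alpha-1)\Lambda}$. Post-processing increases neither.

### 2.2 Differentially Private Empirical Risk Minimization

Each loss $\ell(\cdot;z):\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz in the Euclidean norm $\|\cdot\|$. For $\lambda>0$, write
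$$\mathcal L(\theta;Z)=\sum_{z\in Z}\ell(\theta;z),\qquad J(\theta;Z)=\mathcal L(\theta;Z)+\frac\lambda2\|\theta\|^2.$$
When $|Z|=n$, the *excess empirical risk* of an output $\theta$ is $\frac1n\big[\mathbb E\mathcal L(\theta;Z)-\min_{\|\theta^*\|\le D}\mathcal L(\theta^*;Z)\big]$. For i.i.d. records with integrable losses, the *excess population risk* replaces $\mathcal L/n$ by $\mathbb E_z\ell(\cdot;z)$.

**Gradient sets.** Let $K_z$ be the smallest closed, convex, origin-symmetric set containing every subgradient of $\ell(\cdot;z)$. With $G\sim\mathcal N(0,I_d)$, define
$$h_z(v)=\max_{g\in K_z}g^Tv,\qquad w=\sup_z\mathbb E\,h_z(G).$$
Then $|\ell(\theta;z)-\ell(\theta';z)|\le h_z(\theta-\theta')$. A GLM has $\ell(\theta;z)=f(x^T\theta;y)$ with $f$ convex and $\|x\|\le1$. Its gradient set is a segment, so $w\le L$.

**Tempered objective perturbation.** Fix $k\in(0,\infty)$ and a noise density $\nu$. Draw $b\sim\nu$, keep it secret, and release one sample from
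$$\pi_{Z,b}(\theta)\propto\exp\big(-k[J(\theta;Z)+b^T\theta]\big).$$

We call the noise *$\epsilon_1$-calibrated* if $\nu\propto e^{-\psi}$, where $\psi$ is Lipschitz and, for almost every $b$,
$$|g^T\nabla\psi(b)|\le\epsilon_1\qquad\text{for all }z\text{ and }g\in K_z.$$
For example, if gradients have $\ell_1$-norm at most $S$, then independent Laplace coordinates of scale $S/\epsilon_1$ are $\epsilon_1$-calibrated.

## 3 Analytical Tools

### 3.1 Pure DP Bound

**Theorem 3.1 (Pure DP guarantee for convex losses).** *With $\epsilon_1$-calibrated noise, tempered objective perturbation is $\epsilon$-DP for*
$$\epsilon=\epsilon_1+\sup_z\log\mathbb E\exp\Big(\sqrt{2k/\lambda}\;h_z(G)\Big)\ \le\ \epsilon_1+w\sqrt{\frac{2k}\lambda}+\frac{L^2k}\lambda.$$

Where did the Gaussian tail go? A Gibbs sample on $\mathbb R^d$ violates pure DP at outputs far from the center of the Gibbs measure. Once that center depends on a secret $b$ with heavier tails, an unusual output is better explained by an unusual $b$. The proof in Appendix A shows that, conditionally on *any* output, the output is close to the center of the measure that produced it, in the directions that a single record can see.

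For GLMs the second term is at most $\log\mathbb Ee^{|X|}$ with $X\sim\mathcal N(0,2L^2k/\lambda)$. The half-normal moment generating function in the RDP bound of Redberg et al. thus returns as a pure DP parameter.

### 3.2 Approximate DP and Rényi DP Bounds

Theorem 3.1 deteriorates as $k\to\infty$, which is unavoidable for a loss with a kink. For GLMs we can give one bound that covers smooth and non-smooth losses at all temperatures.

**Theorem 3.2 (Privacy guarantees for GLMs).** *Consider GLM losses with $f$ $\beta$-smooth, where $\beta=\infty$ is allowed. Let*
$$\kappa=\min\Big\{\log\Big(1+\frac\beta\lambda\Big),\ L\sqrt{\frac{2\pi k}\lambda}\Big\}.$$

1. *With $\epsilon_1$-calibrated noise, tempered objective perturbation is $(\epsilon_1+\kappa)$-DP.*
2. *With $b\sim\mathcal N(0,\sigma^2I_d)$, let $\omega=\kappa+\frac{L^2}{2\sigma^2}+|X|$, where $X\sim\mathcal N(0,L^2/\sigma^2)$. For every $\epsilon\ge0$ the mechanism is $(\epsilon,\mathbb E[1-e^{\epsilon-\omega}]_+)$-DP. For every $\alpha>1$ it is $\big(\alpha,\frac1{\alpha-1}\log\mathbb Ee^{(\alpha-1)\omega}\big)$-RDP.*

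At zero temperature, Redberg et al. prove part 2 with $-\log(1-\beta/\lambda)$ in place of $\kappa$, and Dwork et al. improve that term to $\log(1+\beta/\lambda)$. Our proof in Appendix B writes the tempered mechanism as a mixture of one-dimensional objective perturbation mechanisms, each with gradient shift at most $L$ and Jacobian ratio at most $e^\kappa$.

### 3.3 Distance to Optimality

Is the Gaussian width an artifact of the proof? It is not, and no amount of linear noise removes it.

**Proposition 3.3.** *Let $K$ be compact, convex and origin-symmetric, with support function $h$, radius $L$ and width $w=\mathbb Eh(G)$. Take $Z=\emptyset$, and let $Z'$ contain one record with loss $h$. Use noise $\nu_R\propto e^{-\psi(b/R)}$ with $\psi$ Lipschitz. Then the output densities satisfy*
$$\lim_{R\to\infty}\log\frac{p_{Z'}(0)}{p_Z(0)}\ \ge\ w\sqrt{\frac{2k}\lambda}-\frac{L^2k}\lambda.$$

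*Proof.* We have $\nu_R(b)/\nu_R(0)\to1$. By (A.2) and dominated convergence, the density ratio tends to
$$\frac{\int\pi_{Z',b}(0)\,db}{\int\pi_{Z,b}(0)\,db}=\mathbb E_\mu\left[\frac1{\mathbb E_G\,e^{-kh(\mu+G/\sqrt{k\lambda})}}\right],\qquad\mu=-\frac b\lambda\sim\mathcal N\Big(0,\frac{I_d}{k\lambda}\Big).$$
By Jensen's inequality this is at least $1/\mathbb E\exp(-\sqrt{2k/\lambda}\,h(G))$. Now apply Lemma E.2. ∎

## 4 Computational Tools

We now assume that every subgradient satisfies $\|g\|_1\le S$, and we take $L\le S$ without loss of generality. This covers $s$-sparse gradients with $S=L\sqrt s$. From here on, $\epsilon\le1$ and $n\epsilon\ge1$. Set
$$m=\min\{d,n\epsilon\},\qquad W=\begin{cases}S&\text{for GLMs},\\ S\sqrt{2\log(2d)}&\text{for general losses}.\end{cases}$$

> **Algorithm 1: Tempered Objective Perturbation with Laplace Noise**
>
> **Input:** dataset $Z$; public parameters $\epsilon,\lambda,S,W$.
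> 1. Draw $b$ with independent Laplace coordinates of scale $2S/\epsilon$.
> 2. Set $k=\lambda\epsilon^2/(16W^2)$.
>
> **Output:** $\theta\sim\pi_{Z,b}$.

**Theorem 4.1 (Privacy and risk of Algorithm 1).** *Algorithm 1 is $0.92\epsilon$-DP for every $\lambda>0$. Let $\lambda_0=6W\sqrt m/(D\epsilon)$.*

1. *With $\lambda=\lambda_0$, its excess empirical risk is at most*
$$\frac{7WD\sqrt m}{n\epsilon}=7WD\min\Big\{\frac{\sqrt d}{n\epsilon},\frac1{\sqrt{n\epsilon}}\Big\}.$$
2. *With $\lambda=\lambda_0+2L\sqrt n/D$, its excess population risk is at most $7WD\sqrt m/(n\epsilon)+2LD/\sqrt n$.*

**Remark (Constraints).** Suppose the output and the comparator must lie in a closed convex set $\Theta$. Add $S\cdot\mathrm{dist}_\infty(\theta,\Theta)$ to each loss and, like Ghazi et al., project the output onto $\Theta$ in $\ell_\infty$. The new loss agrees with the old one on $\Theta$ and upper bounds the old loss at the projected point. Its gradients have $\ell_1$-norm at most $2S$. The term $2LD/\sqrt n$ depends only on differences of losses, which are unchanged. So Theorem 4.1 holds with $W=2S\sqrt{2\log(2d)}$.

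### 4.1 Computational Guarantee

An approximate sampler does not automatically preserve pure DP. We repair this by rounding and mixing in a little uniform noise, a known purification device (see Lin et al., 2025). We work with real arithmetic and an evaluation oracle for the losses.

**Theorem 4.2.** *For either choice of $\lambda$ in Theorem 4.1, Algorithm 1 has an $\epsilon$-DP implementation with expected running time polynomial in $n$ and $d$. The risk bound increases by at most $7SD/n$.*

Both theorems are proved in Appendix C.

## 5 Evaluation against the Alternatives

Our test problem is absolute-loss regression with one-hot features:
$$\ell(\theta;(x,y))=S\,|x^T\theta-y|,\qquad x\in\{0,e_1,\dots,e_d\},\quad|y|\le D.\tag{5.1}$$
We first compare Algorithm 1 with all private algorithms.

**Theorem 5.1 (Lower bounds).** *Every $\epsilon$-DP algorithm has worst-case excess empirical risk at least*

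1. *$SD\sqrt m/(24n\epsilon)$ on problem (5.1);*
2. *$\frac{SD}{11}\sqrt{\log d/(n\epsilon)}$ on the losses $S\|\theta-z\|_\infty$, if $\log d\le n\epsilon\le\sqrt d/7$.*

So Algorithm 1 is minimax optimal, up to a constant, for GLMs with $\ell_1$-bounded gradients. For general losses it is optimal in the regime of part 2, logarithm included, and within $O(\sqrt{\log(2d)})$ of optimal everywhere. Next we compare it with the two mechanisms it is made from.

**Theorem 5.2 (Both noises are needed).** *Consider problem (5.1).*

1. *Objective perturbation, with any $\lambda>0$ and any positive noise density, is not $\epsilon'$-DP for any finite $\epsilon'$.*
2. *Suppose sampling from the measure proportional to $e^{-k\mathcal L(\theta;Z)}\pi_0(d\theta)$ is $\epsilon$-DP, where $\pi_0$ and $k>0$ do not depend on the records. Then, for a universal $c_0>0$, its worst-case excess empirical risk is at least*
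$$c_0SD\min\Big\{\frac d{n\epsilon},\frac1{(n\epsilon)^{1/3}}\Big\}.$$

When $d\le(n\epsilon)^{2/3}$, the random linear term therefore gains a factor of order $\sqrt d$. Both theorems are proved in Appendix D.

**How far does the comparison reach?** The prior in part 2 can encode any regularizer and any constraint set. However, Theorem 5.2 concerns a single draw. It makes no claim about algorithms that call these mechanisms in several adaptive stages.

## 6 Conclusion

Identical noise and independent noise do different jobs. The first controls the tails of the privacy loss, and the second hides the kinks of the loss function. Together they give pure DP for non-smooth convex learning from one log-concave sample, with optimal risk for GLMs with $\ell_1$-bounded gradients.

Two limitations remain. Our guarantees cover the stationary distribution and the implementation in Theorem 4.2, and do not cover a finite run of the iteration in the introduction. Also, for general losses with $d\le n\epsilon$, our risk bound exceeds the lower bound by $\sqrt{\log d}$.

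# Appendix

## A Pure DP Analysis

*Proof of Theorem 3.1.* Let $Z,Z'$ differ in the record $z$, in either order. Abbreviate $K=K_z$, $h=h_z$, $J=J(\cdot;Z)$, $\pi_b=\pi_{Z,b}$ and $\pi'_b=\pi_{Z',b}$. Put $c=k/\lambda$ and $\Delta=J(\cdot;Z')-J=\pm\ell(\cdot;z)$. The output densities are $p(\theta)=\int\nu(b)\pi_b(\theta)\,db$ and the corresponding $p'(\theta)$. Fix any $\theta\in\mathbb R^d$. It suffices to show that $p'(\theta)\le e^\epsilon p(\theta)$.

**Step 1: the posterior of the noise.** Define
$$\Psi(b)=-\log\pi_b(\theta)=\log\int\exp\big(k[J(\theta)-J(\theta')+b^T(\theta-\theta')]\big)\,d\theta'.$$
This is a smooth function of $b$. Let $\mu_b$ be the mean of $\pi_b$. Differentiating and using Lemma E.1(a),
$$\nabla\Psi(b)=k(\theta-\mu_b),\qquad0\preceq\nabla^2\Psi(b)=k^2\,\mathrm{Cov}(\pi_b)\preceq cI_d.\tag{A.1}$$
For $R>0$, restrict the integral to the unit ball centered at $\theta-(1+R/k)b/\|b\|$. On this ball $kb^T(\theta-\theta')\ge R\|b\|$, and $J$ is bounded uniformly in $b$. Hence
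$$\pi_b(\theta)=e^{-\Psi(b)}\le C_Re^{-R\|b\|}\qquad\text{for every }R>0,\tag{A.2}$$
with $C_R$ independent of $b$. In particular $0<p(\theta)<\infty$, and the posterior density $q(b)=\nu(b)e^{-\Psi(b)}/p(\theta)$ has all exponential moments.

**Step 2: the likelihood ratio for fixed noise.** Let $F=e^h$, a convex function. By Jensen's inequality,
$$\frac{\pi'_b(\theta)}{\pi_b(\theta)}=\frac1{\mathbb E_{\theta'\sim\pi_b}e^{-k[\Delta(\theta')-\Delta(\theta)]}}\le\mathbb E_{\theta'\sim\pi_b}e^{k[\Delta(\theta')-\Delta(\theta)]}\le\mathbb E_{\theta'\sim\pi_b}F\big(k(\theta-\theta')\big).$$
For $v>0$ put $F_v(x)=\mathbb EF(x+\sqrt v\,G)$. Since $k(\theta-\theta')=\nabla\Psi(b)-k(\theta'-\mu_b)$, Lemma E.1(a) bounds the right side by $F_c(\nabla\Psi(b))$. Averaging over the posterior gives
$$\frac{p'(\theta)}{p(\theta)}=\mathbb E_{b\sim q}\frac{\pi'_b(\theta)}{\pi_b(\theta)}\le\mathbb E_qF_c(X),\qquad X=\nabla\Psi(b).\tag{A.3}$$

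**Step 3: replacing $X$ by a Gaussian.** Each $F_v$ is smooth and convex, and $\partial_vF_v=\frac12\mathrm{tr}\,\nabla^2F_v$. Almost everywhere $\nabla F=F\nabla h$ with $\nabla h\in K$. Because $K$ is convex,
$$\nabla F_v(x)\in F_v(x)\,K.\tag{A.4}$$
For $t\in[0,1]$, let $v=c(2-t^2)$ and $\varphi(t)=\mathbb E_qF_v(tX)$. Then
$$\varphi'(t)=\mathbb E_q\big[X^T\nabla F_v(tX)\big]-ct\,\mathbb E_q\,\mathrm{tr}\,\nabla^2F_v(tX).\tag{A.5}$$
Consider the vector field $u(b)=\nabla F_v(t\nabla\Psi(b))$. Since $\nabla\log q=-X-\nabla\psi$, integration by parts gives
$$\mathbb E_q[X^Tu]=\mathbb E_q[\mathrm{div}\,u]-\mathbb E_q[u^T\nabla\psi].$$
To justify these two operations, note that $F_v$ and its first two derivatives are $O(e^{L\|x\|})$ uniformly for $v\in[c,2c]$, while $\nabla\Psi$ and $\psi$ are Lipschitz. By (A.2), all integrands are dominated and there are no boundary terms.

By (A.1) and $\nabla^2F_v\succeq0$,
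$$\mathrm{div}\,u=t\,\mathrm{tr}\big(\nabla^2F_v(tX)\,\nabla^2\Psi\big)\le ct\,\mathrm{tr}\,\nabla^2F_v(tX).$$
By (A.4) and calibration, $|u^T\nabla\psi|\le\epsilon_1F_v(tX)$. Substituting both bounds into (A.5), the trace terms cancel and leave $\varphi'(t)\le\epsilon_1\varphi(t)$. With (A.3), this gives
$$\frac{p'(\theta)}{p(\theta)}\le\varphi(1)\le e^{\epsilon_1}\varphi(0)=e^{\epsilon_1}\,\mathbb E\exp\big(\sqrt{2c}\,h(G)\big).$$
The simplified bound follows from Lemma E.2, since $h$ is $L$-Lipschitz. ∎

## B Privacy Analysis for GLMs

### B.1 A One-Dimensional Jacobian Bound

Fix $U\in(0,1)$. For a strongly convex $V:\mathbb R\to\mathbb R$ with $V(0)=0$, let
$$A_\pm(V)=\int_0^\infty e^{-V(\pm s)}ds,\qquad B_\pm(V)=\int_0^\infty s\,e^{-V(\pm s)}ds.$$
Call $V$ *balanced* if $A_-/(A_-+A_+)=U$, meaning that $0$ is the $U$-quantile of the density proportional to $e^{-V}$. For balanced $V$, put
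$$\tau(V)=UB_+(V)+(1-U)B_-(V).$$
If $T$ has that density, then $\tau(V)$ equals $\mathrm{Cov}(\mathbf 1_{T>0},T)$ divided by the density at $0$.

**Lemma B.1.** *If $V$ and $V+H$ are balanced and $H(s)/s$ is nondecreasing on $\mathbb R\setminus\{0\}$, then $\tau(V+H)\le\tau(V)$.*

*Proof.* Let $\mathbb E_\pm$ denote expectation under the density proportional to $e^{-V(\pm s)}$ on $(0,\infty)$. Balance gives a common ratio
$$\rho=\frac{A_\pm(V+H)}{A_\pm(V)}=\mathbb E_\pm e^{-H(\pm s)}.$$
The hypothesis makes $H$ nonnegative on at least one half-line, so $\rho\le1$. It also gives $H(\pm s')\le(s'/s)H(\pm s)$ for $0<s'<s$. Thus $H(\pm s)\le\log(1/\rho)$ implies $H(\pm s')\le\log(1/\rho)$.

It follows that $e^{-H(\pm s)}-\rho$ changes sign at most once, from positive to negative. It has mean zero, so $\mathbb E_\pm[s(e^{-H(\pm s)}-\rho)]\le0$. Hence $B_\pm(V+H)\le\rho B_\pm(V)\le B_\pm(V)$. ∎

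**Lemma B.2.** *Let $V$ and $V+H$ be balanced, with $H$ and $V_0(s)=V(s)-s^2/2$ convex. Then $\tau(V+H)\le\tau(V)$. Moreover:*

1. *if $H$ is $r$-smooth, then $\tau(V+H)\ge\tau(V)/(1+r)$;*
2. *if the slopes of $H$ lie in $[-a_-,a_+]$ with $a_\pm\ge0$, then $\tau(V+H)\ge e^{-\sqrt{\pi/2}\,(a_-+a_+)}\tau(V)$.*

*Proof.* A convex function vanishing at $0$ satisfies the hypothesis of Lemma B.1, which gives the upper bound.

For part 1, let $\gamma=\sqrt{1+r}$ and $\widetilde V(s)=V(\gamma s)$. Then $\widetilde V$ is balanced and $\tau(\widetilde V)=\tau(V)/(1+r)$. Furthermore,
$$\frac{\widetilde V(s)-V(s)-H(s)}s=\int_1^\gamma V_0'(vs)\,dv+\frac{rs^2/2-H(s)}s.$$
Both terms are nondecreasing in $s$, because $V_0$ and $rs^2/2-H$ are convex. Lemma B.1 gives $\tau(\widetilde V)\le\tau(V+H)$.

For part 2, convexity makes $V_0$ nondecreasing along at least one of the two rays leaving $0$. By reflection, assume this is the negative ray. The density of $\mathbb E_-$ is then a half-normal density times a nonincreasing function. Therefore
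$$\mathbb E_-s\le\sqrt{2/\pi}\le1,\qquad\mathbb E_-s^2/\mathbb E_-s\le\sqrt{\pi/2},$$
where the second inequality compares the size-biased densities. Since $H(-s)\le a_-s$, Jensen's inequality gives
$$\rho\ge e^{-a_-},\qquad B_-(V+H)/B_-(V)\ge e^{-a_-\sqrt{\pi/2}}.$$

On the positive ray, let $M(a)$ and $v(a)$ be the mean and variance after reweighting $\mathbb E_+$ by $e^{-as}$. Lemmas E.1(a) and E.3 give $v(a)\le\min\{1,M(a)^2\}\le M(a)$. Hence $(\log M)'=-v/M\ge-1$. Since $a_+s-H(s)$ is nondecreasing, the mean after reweighting by $e^{-H}$ is at least $M(a_+)$. Thus
$$\frac{B_+(V+H)}{B_+(V)}\ge\rho\,\frac{M(a_+)}{M(0)}\ge e^{-a_--a_+}.$$
Combining the two rays proves part 2. ∎

### B.2 Proof of Theorem 3.2

Let $Z_1=Z_0\cup\{z\}$ with $z=(x,y)$. The case $x=0$ is trivial. Otherwise put $e=x/\|x\|$ and $\tilde f(t)=f(\|x\|t;y)$, which is convex, $L$-Lipschitz and $\beta$-smooth. Decompose $b=\xi e+b_\perp$ and $\theta=te+\theta_\perp$.

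**Reduction to one dimension.** Given $b$, the coordinate $t$ has density proportional to $e^{-\Gamma_i(t)-k\xi t}$ under $Z_i$, where
$$e^{-\Gamma_0(t)}=\int e^{-k[J(te+\theta_\perp;Z_0)+b_\perp^T\theta_\perp]}\,d\theta_\perp,\qquad\Gamma_1=\Gamma_0+k\tilde f.$$
By Lemma E.1(c), $\Gamma_0$ is $k\lambda$-strongly convex. Generate $t$ as the $U$-quantile of its density, with $U$ uniform and independent of $b$. The law of $\theta_\perp$ given $(b,t)$ depends on neither $\xi$ nor $i$. So the output is a post-processing of $(b_\perp,U,t)$, and we may bound the privacy loss of this triple.

**Change of variables.** Fix $(b_\perp,U)$. Let $T$ have density proportional to $e^{-\Gamma_i(s)-k\xi s}$. The function $\Pr[T\le t]$ is continuously differentiable in $(t,\xi)$. Its partial derivatives are the density at $t$ and $k\,\mathrm{Cov}(\mathbf 1_{T>t},T)$, both positive. In each variable it ranges over all of $(0,1)$. The equation $\Pr[T\le t]=U$ therefore defines a decreasing $C^1$ bijection $\xi=\Xi_i(t)$, and under $Z_i$ the triple has density
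$$\nu\big(b_\perp+\Xi_i(t)e\big)\,|\Xi_i'(t)|.\tag{B.1}$$

Fix $t$. Let $V_i(s)$ be the function $\Gamma_i(\cdot)+k\Xi_i(t)\,(\cdot)$ evaluated at $t+s/\sqrt{k\lambda}$, minus its value at $t$. Both $V_i$ are balanced and $1$-strongly convex, and implicit differentiation gives $|\Xi_i'(t)|=\lambda/\tau(V_i)$. Their difference $H=V_1-V_0$ is convex and $(\beta/\lambda)$-smooth, with slopes
$$\sqrt{k/\lambda}\,\big(\tilde f'+\Xi_1(t)-\Xi_0(t)\big).$$

**The shift and the Jacobian.** Reweighting by a strictly monotone function changes the mass of $(-\infty,0]$. Since both $V_i$ are balanced, $0$ must lie between the infimum and supremum of the slopes of $H$. This has two consequences:

- The shift $(\Xi_1(t)-\Xi_0(t))e$ belongs to $K_z$.
- Lemma B.2 applies with $a_-+a_+\le2L\sqrt{k/\lambda}$, so $1\le|\Xi_1'(t)|/|\Xi_0'(t)|\le e^\kappa$.

By (B.1), the privacy loss in either direction is at most $\kappa+\sup_{g\in K_z}\log\frac{\nu(b)}{\nu(b+g)}$, where $b\sim\nu$ is the noise actually drawn. For calibrated noise the supremum is at most $\epsilon_1$. For Gaussian noise it is at most $L^2/(2\sigma^2)+L|e^Tb|/\sigma^2$. The formulas of Section 2.1 are increasing in the privacy loss, which finishes the proof. ∎

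## C Excess Risk and Running Time of Algorithm 1

### C.1 Two Risk Bounds

**Lemma C.1.** *Suppose $\mathbb Eb=0$ and $|Z|=n$. For every $\theta^*$, tempered objective perturbation satisfies*
$$\mathbb E\mathcal L(\theta)-\mathcal L(\theta^*)\le\frac\lambda2\|\theta^*\|^2+\min\left\{\frac{\mathbb E\|b\|^2}{2\lambda}+\frac dk,\ \ n\Big(\frac{\sup_z\mathbb Eh_z(b)}\lambda+\frac w{\sqrt{k\lambda}}\Big)\right\}.$$

*Proof.* Fix $b$ and let $\Phi(\theta)=J(\theta)+b^T\theta$. Integration by parts gives
$$\mathbb E_{\pi_b}\big[\nabla\Phi(\theta)^T(\theta-\theta^*)\big]=d/k.\tag{C.1}$$
By convexity, $\mathbb E_{\pi_b}\Phi(\theta)\le\Phi(\theta^*)+d/k$. Use $\frac\lambda2\|\theta\|^2+b^T\theta\ge-\|b\|^2/(2\lambda)$ and average over $b$ to obtain the first bound.

For the second, let $P=\mathcal N(-b/\lambda,I_d/(k\lambda))$, so that $\pi_b\propto e^{-k\mathcal L}P$. By the Gibbs variational principle, every distribution $Q$ satisfies
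$$\mathbb E_{\pi_b}\mathcal L\le\mathbb E_Q\mathcal L+\mathrm{KL}(Q\|P)/k.$$
Take $Q$ to be $P$ translated by $\theta^*$. Then $\mathrm{KL}(Q\|P)/k=\lambda\|\theta^*\|^2/2$, and
$$\mathbb E_Q\ell(\cdot;z)\le\ell(\theta^*;z)+h_z(b)/\lambda+w/\sqrt{k\lambda}.$$
Sum over $z$ and average over $b$. ∎

### C.2 Proof of Theorem 4.1

For general losses, $h_z(v)\le S\|v\|_\infty$. We also have $\mathbb E\|G\|_\infty\le\sqrt{2\log(2d)}$ and $\mathbb E\|b\|_\infty\le(2S/\epsilon)(1+\log d)$. For GLMs, $h_z(v)=|g_z^Tv|$ with $\|g_z\|\le S$, and each coordinate of $b$ has variance $8S^2/\epsilon^2$. In both cases,
$$L\le W,\qquad w\le W,\qquad\mathbb Eh_z(b)\le3W^2/\epsilon,\qquad\mathbb E\|b\|^2\le8dW^2/\epsilon^2.$$

**Privacy.** The noise is $(\epsilon/2)$-calibrated. Theorem 3.1 gives the parameter $\epsilon/2+\sqrt2\,\epsilon/4+\epsilon^2/16\le0.92\epsilon$.

**Empirical risk.** The two entries of the minimum in Lemma C.1 are at most $20dW^2/(\lambda\epsilon^2)$ and $7nW^2/(\lambda\epsilon)$. For $\|\theta^*\|\le D$ we obtain
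$$\mathbb E\mathcal L(\theta)-\mathcal L(\theta^*)\le\frac{\lambda D^2}2+\frac{20mW^2}{\lambda\epsilon^2}.\tag{C.2}$$
At $\lambda=\lambda_0$ this equals $(3+\frac{10}3)WD\sqrt m/\epsilon$, which proves part 1.

**Population risk.** We use a stability argument in the manner of Gopi et al. (2022). Let $Z'$ replace the first record $z_1$ of $Z$ by a fresh record $z'$, and put $\Delta=\ell(\cdot;z')-\ell(\cdot;z_1)$. The expected gap between the population loss and the average empirical loss is $\mathbb E[\mathbb E_{\pi_{Z,b}}\Delta]$. Exchanging $z_1$ and $z'$ shows that it also equals $-\mathbb E[\mathbb E_{\pi_{Z',b}}\Delta]$.

For $t\in[0,1]$, the density $\pi_t\propto e^{-tk\Delta}\pi_{Z,b}$ has a $k\lambda$-strongly convex potential. Since $\Delta$ is $2L$-Lipschitz, Lemma E.1(b) gives
$$\mathbb E_{\pi_{Z,b}}\Delta-\mathbb E_{\pi_{Z',b}}\Delta=k\int_0^1\mathrm{Var}_{\pi_t}(\Delta)\,dt\le\frac{4L^2}\lambda.$$
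The gap is therefore at most $2L^2/\lambda\le LD/\sqrt n$. Increasing $\lambda$ from $\lambda_0$ by $2L\sqrt n/D$ adds at most $LD\sqrt n$ to (C.2). Dividing (C.2) by $n$ and adding the gap proves part 2. ∎

### C.3 Proof of Theorem 4.2

Let $M=n(n^2+d)$. Consider the grid of spacing $D/M$ in $[-MD,MD]^d$, which has $N=(2M^2+1)^d$ points. Put $\zeta=M^{-2}$ and $\eta=\epsilon\zeta/(30N)$. The implementation has three steps.

1. Draw $b$, and sample from $\pi_{Z,b}$ to total variation error $\eta$.
2. Round to the nearest grid point.
3. With probability $\zeta$, replace the result by a uniformly random grid point.

**Running time.** Apply Lemma E.4 with $F=k\mathcal L$, strong convexity $k\lambda$ and center $-b/\lambda$. The relevant ratio is $(knL)^2/(k\lambda)\le n^2\epsilon^2/16$, and $\log(1/\eta)=O(d\log(2nd))$.

**Privacy.** With an exact sampler the procedure is $0.92\epsilon$-DP, and it gives each grid point probability at least $\zeta/N$. The approximate sampler changes each probability by at most $\eta$, hence by a factor in $[1-\epsilon/30,1+\epsilon/30]$. This adds at most $0.07\epsilon$ to the privacy parameter.

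**Risk.** The mode of $\pi_b$ lies within $nL/\lambda$ of $-b/\lambda$. By (C.1) and strong convexity, the mean squared distance from an exact sample to the mode is at most $d/(k\lambda)$. Since $\lambda\ge6W/(D\epsilon)$,
$$\mathbb E\|\theta\|^2\le3\Big(\frac{n^2L^2+\mathbb E\|b\|^2}{\lambda^2}+\frac d{k\lambda}\Big)\le2D^2(n^2+d).$$
Rounding moves $\theta$ by at most $D/M+\|\theta\|^2/(MD)$ in $\ell_\infty$. Both risks are $S$-Lipschitz in that norm, so rounding costs at most $3SD/n$. They vary by at most $2SMD$ over the grid, so mixing and sampling error cost at most $(\zeta+\eta)\,2SMD\le4SD/n$. ∎

## D Lower Bounds

We use the standard Assouad and packing methods (for the latter, see Hardt and Talwar, 2010).

For positive integers $r\le d$ and $q$ with $rq\le n$, and for $u\in\{\pm1\}^r$, define a dataset $Z_u$ for problem (5.1). It contains $q$ copies of $(e_j,u_jD/\sqrt r)$ for each $j\le r$, and is padded to size $n$ with $(0,0)$. Some vector of norm $D$ has zero loss on $Z_u$.

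**Lemma D.1.** *Suppose that flipping one sign of $u$ changes the probability of every output event by a factor of at most $e^a$. Then $\mathbb E\mathcal L(\theta;Z_u)\ge SDq\sqrt r/(1+e^a)$ for some $u$.*

*Proof.* Guess $u_j=1$ exactly when $\theta_j>0$. With the other signs fixed, the two error probabilities $p_+,p_-$ satisfy $1-p_-\le e^ap_+$ and $1-p_+\le e^ap_-$. Their average is therefore at least $1/(1+e^a)$. Each wrong guess costs at least $SqD/\sqrt r$. Sum over $j$ and average over $u$. ∎

*Proof of Theorem 5.1.* For part 1, take $r=\lfloor m\rfloor$ and $q=\lfloor1/\epsilon\rfloor$. A flip removes $q$ records and adds $q$ records, so Lemma D.1 applies with $a=2$. We have $q\sqrt r\ge\sqrt m/(2\sqrt2\,\epsilon)$ and $2\sqrt2(1+e^2)<24$, which gives the claim.

For part 2, let $j=\lceil6n\epsilon/\log d\rceil$, so that $j\le7n\epsilon/\log d\le\sqrt d$. Consider the vectors with $j$ entries equal to $D/\sqrt j$ and all others zero. There are $\binom dj\ge d^{j/2}\ge e^{3n\epsilon}$ of them, and the open $\ell_\infty$-balls of radius $D/(2\sqrt j)$ around them are disjoint.

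Fix any dataset of size $n$. One of the balls, centered at $z$ say, has output probability at most $e^{-3n\epsilon}$. By group privacy, its probability on $n$ copies of $z$ is at most $e^{2n\epsilon-3n\epsilon}\le1/2$. The excess risk on that dataset is at least $SD/(4\sqrt j)$, and $4\sqrt7<11$. ∎

*Proof of Theorem 5.2.* For part 1, the output on the empty dataset is $-b/\lambda$, so $\Pr[\theta_1=0]=0$. After adding the record $(e_1,0)$, we have $\theta_1=0$ whenever $|b_1|\le S$. This event has positive probability.

For part 2, we may assume that the excess risk is always below $SD/2$. Running the mechanism on $n$ copies of $(e_1,D)$, and then on $n$ copies of $(e_1,-D)$, shows that $\pi_0$ gives positive mass to both $\{|\theta_1-D|<D/2\}$ and $\{|\theta_1+D|<D/2\}$.

Adding the record $(e_1,D)$ multiplies the output density by a constant times $e^{-kS|\theta_1-D|}$. Privacy confines this multiplier to $[e^{-\epsilon},e^\epsilon]$ almost everywhere under $\pi_0$. Comparing its values on the two sets gives $kSD\le2\epsilon$.

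Now take $r=\lfloor\min\{d,(n\epsilon)^{2/3}\}\rfloor$ and $q=\lfloor\sqrt r/\epsilon\rfloor$, so that $rq\le n$. A flip changes $k\mathcal L$ by at most $2kSqD/\sqrt r\le4$ at every point. Lemma D.1 applies with $a=8$, and $q\sqrt r\ge r/(2\epsilon)$. This gives the claim with $c_0=1/(4(1+e^8))$. ∎

## E Technical Lemmas

We use the following known results.

**Lemma E.1 (Log-concave measures).** *Let $X$ have density proportional to $e^{-V}$, where $V:\mathbb R^d\to(-\infty,\infty]$ is $\gamma$-strongly convex.*

*(a) (Hargé, 2004.) For every convex $F\ge0$, $\mathbb EF(X-\mathbb EX)\le\mathbb EF(G/\sqrt\gamma)$. In particular, $\mathrm{Cov}(X)\preceq I_d/\gamma$.*

*(b) (Brascamp and Lieb, 1976.) For every $M$-Lipschitz $\phi$, $\mathrm{Var}\,\phi(X)\le M^2/\gamma$.*

*(c) (Prékopa, 1973.) Marginals of log-concave functions are log-concave. Consequently, for a unit vector $e$, the density of $e^TX$ has a $\gamma$-strongly convex potential.*

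**Lemma E.2 (Gaussian concentration).** *If $h$ is $L$-Lipschitz, then $\log\mathbb Ee^{th(G)}\le t\,\mathbb Eh(G)+t^2L^2/2$ for all $t\in\mathbb R$.*

**Lemma E.3 (Moments on a half-line; see Lovász and Vempala, 2007).** *If $T\ge0$ has a log-concave density, then $\mathbb ET^2\le2(\mathbb ET)^2$.*

**Lemma E.4 (Sampling; Gopi et al., 2022).** *Let $F:\mathbb R^d\to\mathbb R$ be convex, $M$-Lipschitz and given by an evaluation oracle. For any $\gamma>0$, $\theta_0\in\mathbb R^d$ and $\eta\in(0,1/2)$, one can sample within total variation $\eta$ of the density proportional to $\exp(-F(\theta)-\frac\gamma2\|\theta-\theta_0\|^2)$ in expected time polynomial in $d$, $M^2/\gamma$ and $\log(1/\eta)$.*
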